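# The Minimax Regret of Context-Aware Probabilistic Maximum Coverage Bandits: Edges, Targets, and the Action Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the context-aware probabilistic maximum coverage (C-PMC) bandit, an agent selects at most $K$ nodes per round to cover $n$ targets. Edge probabilities and target weights are linear in features of dimensions $d_1$ and $d_2$. Liu et al. obtained regret $\tilde O((d_1+d_2)\sqrt{nT})$, described it as independent of $K$, and left a gap of the square root of the dimension. We determine the minimax regret up to absolute constants. Let $\rho\le d_1$ bound the rank of the edge features at any one target, and put $D_1=d_1\log(1+K\sqrt{nT}/d_1)$ and $D_2=d_2\log(1+\sqrt{nT}/d_2)$. For $n,\rho\ge2$, $d_1\ge3$ and $T\ge n(D_1+D_2)$, the minimax regret against the exact optimum, over all graphs and action families, is $\Theta(\min\{nT,\sqrt{nT(\rho D_1+D_2)}\})$. Linear dependence on the dimension is therefore necessary for unrestricted edge features, while a square root suffices for target features. The action size enters through $\sqrt{\log(KnT)}$ in low dimension and through $\sqrt K$ in high dimension. Our upper bound allows adaptive contexts. Under a cardinality constraint, it also holds in polynomial time for the $(1-1/e)$-regret. Even for that weaker benchmark, and in constant dimension, no algorithm has sublinear regret uniformly in $K$.**

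## I. Introduction

Probabilistic maximum coverage (PMC) describes the choice of a few unreliable providers for many clients. A content owner activates servers so that users receive a video, and a sensing platform recruits participants so that locations are measured. Two kinds of quantities must be learned. Each *edge* has a probability of success, and each *target* has a weight, which is collected when one of its selected edges succeeds.

Liu et al. [1] modeled both quantities as linear functions of time-varying features. With $n$ targets and total dimension $d$, their algorithm VAC²UCB has regret $\tilde O(d\sqrt{nT})$. They compare this with a lower bound of order $\sqrt{dT}$, and they emphasize that their guarantee does not involve the action size $K$.

Their content delivery application suggests a finer question. Its parameter has two blocks. One describes four network measurements per edge, and the other describes an embedding of each user's preferences. A preference is observed only after a successful delivery, so the second block appears to be the harder one to learn. We show that it is the easier one. We also show that the dependence on $K$ cannot be removed, and that it comes from the edge block.

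### A. Our Contributions

Throughout the paper,

$$D_1=d_1\log\Big(1+\frac{K\sqrt{nT}}{d_1}\Big),\qquad D_2=d_2\log\Big(1+\frac{\sqrt{nT}}{d_2}\Big).\tag{1}$$

**(1) Model Refinement:** We separate the two blocks and introduce the *local rank* $\rho$, which bounds the dimension spanned by the features of the edges entering one target. The choice $\rho=d_1$ imposes no restriction.

**(2) Algorithm Design:** We give an algorithm with regret $O(\sqrt{nT(\rho D_1+D_2)}+n(D_1+D_2))$ under adaptive contexts. The bound holds for the $\alpha$-regret, $\alpha\ge1/2$, given an $\alpha$-approximation oracle for coverage objectives. Neither term involves the number of edges or a minimum observation probability.

**(3) Matching Lower Bound:** For $\alpha=1$, $n,\rho\ge2$, $d_1\ge3$ and $T\ge n(D_1+D_2)$, this bound, capped at $nT$, is optimal up to an absolute constant. The hard graphs have at most $2^{\rho}K$ candidates. We also show that VAC²UCB itself pays linearly in $d_2$ at long horizons.

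**(4) Necessity of the Action Size:** For $\alpha\ge3/5$ and $K\ge d_1\ge3$, every algorithm has worst-case $\alpha$-regret $\Omega(n\min\{T,d_1\log K/\log(2n)\})$. This rules out every sublinear guarantee that is uniform in $K$.

### B. Related Works

The closest upper bounds are those of [1] and its general version [2], whose leading term for coverage is $d\sqrt{nT}$ times a logarithm. For additive rewards with $k$ arms per action, Takemura et al. [3] proved the rate $\tilde\Theta(d\sqrt{kT}+dk)$. A logarithm-free lower bound of $d\sqrt{nT}$ for coverage is a routine adaptation of their hypercube argument, and we do not count it as a contribution.

For ordinary linear contextual bandits, Li, Wang and Zhou [4] showed by a multiscale construction that a factor $\sqrt{\log T}$ is necessary. Abe and Long [5] found the dimension-free rate $T^{3/4}$. Our lower bound builds on [4] and on the binary search adversary for thresholds [6]. Its new ingredient is that coverage amplifies probabilities of order $1/K$, which exposes additional scales of the parameter.

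Adaptive contexts can prevent a $\sqrt d$ rate: Jin [7] proved a lower bound of $d^{3/4}\sqrt T$ with only $d$ arms. We follow the reduction from contextual bandits to online regression [5], [8], using the logarithmic and log-determinant barriers of Foster et al. [9]. Qin and Zhang [10] extend this reduction to semi-bandits. With $A$ arms, actions of size $k$ and model class $\mathcal F$, they obtain $\tilde O(\sqrt{kAT\log|\mathcal F|})$, and they ask whether independent outcomes permit less. Their rate corresponds to $n\sqrt{d_2T}$ for our target block. Using independence and linearity, we obtain the leading term $\sqrt{nd_2T}$, up to logarithms.

Several components of the algorithm have precedents. Regression weighted by optimistic variances appears in [1], [11], and weights that combine variance with uncertainty appear in [12]. The least-squares recursion behind Lemma 1 is classical [13]. Jia et al. [14] run an uncertainty test before randomized exploration, and [3] assigns the maximal value to poorly known arms.

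## II. System Model

We write $\|x\|_M=\sqrt{x^\top Mx}$, and $[x]_0^1$ for $x$ clipped to $[0,1]$. The letter $C$ and the relations $\lesssim,\gtrsim,\asymp$ involve only absolute constants.

An instance consists of a bipartite graph with candidates $\mathcal U$ and $n$ targets $\mathcal V$, a family $\mathcal S$ of subsets of $\mathcal U$ of size at most $K$, and unknown parameters $\theta_1\in\mathbb R^{d_1}$ and $\theta_2\in\mathbb R^{d_2}$ of norm at most one. The horizon $T$ is known.

In round $t$, the environment reveals edge features $\phi_{uv}\in\mathbb R^{d_1}$ and target features $\psi_v\in\mathbb R^{d_2}$, all of norm at most one. Absent edges have feature zero. The features may depend on the parameters and on the entire past. They must satisfy

$$\mu_{uv}=\langle\theta_1,\phi_{uv}\rangle\in[0,1],\qquad w_v=\langle\theta_2,\psi_v\rangle\in[0,1].$$

We omit the index $t$ when the round is clear. The agent knows an integer $1\le\rho\le d_1$ such that, in every round and for every $v$,

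$$\dim\operatorname{span}\{\phi_{uv}:u\in\mathcal U\}\le\rho .$$

These subspaces may differ between targets and between rounds.

The agent then selects $S_t\in\mathcal S$. Bernoulli outcomes $X_{uv}$ and $X_v$ are drawn with the above means, independently given the past, the features and the action. A target $v$ is covered if $X_{uv}=1$ for some $u\in S_t$. The agent observes $X_{uv}$ for all $u\in S_t$, and $X_v$ for all covered $v$. This is the probabilistic feedback of [1]. The expected reward is

$$r(S)=\sum_v w_vc_v(S),\qquad c_v(S)=1-\prod_{u\in S}(1-\mu_{uv}),\tag{2}$$

and the $\alpha$-regret is

$$\mathrm{Reg}_\alpha(T)=\mathbb E\sum_{t\le T}\Big(\alpha\max_{S\in\mathcal S}r_t(S)-r_t(S_t)\Big).$$

An *$\alpha$-oracle* receives a function of the form (2), with any target set and nonnegative weights, and returns an $\alpha$-approximate maximizer over $\mathcal S$. Nonnegative additive functions have this form, with one private target per candidate. We thus call the oracle on an enlarged graph, which [1] does not need. Under a cardinality constraint, the greedy algorithm is a $(1-1/e)$-oracle [15].

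Our upper bound covers the single-parameter formulation of [1] by taking $\theta_1=\theta_2$. It covers known target weights by taking $d_2=1$ and $\theta_2=1$. Conversely, all our hard instances satisfy $\|(\theta_1,\theta_2)\|\le1$, so they belong to the model of [1] with $d=d_1+d_2$.

## III. Algorithm Design

Algorithm 1 combines two weighted ridge regressions with a separate exploration barrier for each target. Its parameters are

$$\tau=\frac1{nT},\qquad \eta_1=\sqrt{\frac{D_1}{\rho nT}},\qquad \eta_2=\sqrt{\frac{D_1+D_2}{nT}}.$$

**Algorithm 1** Variance-Adaptive Local Barriers

Initialize $G=D_1I$, $H=D_2I$, $b=0$, $h=0$. In each round:

1. Set $\hat\theta_1=G^{-1}b$ and $\hat\theta_2=H^{-1}h$.
2. For each pair $e=(u,v)$, set
$$\hat\mu_e=[\langle\hat\theta_1,\phi_e\rangle]_0^1,\qquad s_e=\|\phi_e\|_{G^{-1}},\qquad V_e=\hat\mu_e+s_e+1/K.$$
3. Call $v$ *uncertain* if $\|\psi_v\|^2_{H^{-1}}>1/n$, and *settled* otherwise. Set $\hat w_v=1$ for uncertain targets and $\hat w_v=[\langle\hat\theta_2,\psi_v\rangle]_0^1$ for settled targets.
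4. Apply the oracle to the leverage $\ell(S)=\sum_{e\in S\times\mathcal V}s_e^2/V_e$, obtaining $S^\circ$.
5. If $\ell(S^\circ)>1/2$, play $S_t=S^\circ$ (a *forced* round). Otherwise draw $S_t$ from the distribution $p$ constructed below (a *regular* round).
6. Let $\lambda=1/\max\{1,\ell(S_t)\}$. For each $e\in S_t\times\mathcal V$, add $\lambda\phi_e\phi_e^\top/V_e$ to $G$ and $\lambda\phi_eX_e/V_e$ to $b$.
7. Compute $\lambda_v=1/\max\{1,n\|\psi_v\|^2_{H^{-1}}\}$ for all covered $v$. Then add each $\lambda_v\psi_v\psi_v^\top$ to $H$ and each $\lambda_v\psi_vX_v$ to $h$.

The proxy $V_e$ contains one standard error rather than a full confidence radius, so it may underestimate the variance. The analysis charges any underestimate to the progress of the regression. No confidence set is needed.

To construct $p$, let $\hat c_v$ and $\hat r$ be given by (2) with $\hat\mu$ and $\hat w$. Define

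$$A_v(S)=\sum_{u\in S}\frac{\phi_{uv}\phi_{uv}^\top}{V_{uv}},\qquad \tilde c_v(S)=1-\prod_{u\in S}\Big(1-\frac{\hat\mu_{uv}^2}{V_{uv}}\Big).$$

The *thinned coverage* $\tilde c_v$ discounts edges whose estimates are small relative to $V_e$. This keeps the agent from relying on doubtful edges to observe a target.

For a distribution $p$ on $\mathcal S$, put

$$M_v=\tau G+\mathbb E_pA_v(S),\qquad q_v=\tau+\mathbb E_p\tilde c_v(S).$$

The design objective and its gradient are

$$F(p)=\mathbb E_p\hat r(S)+\eta_1\sum_v\log\det M_v+\eta_2\sum_v\log q_v,$$

$$g_p(S)=\hat r(S)+\eta_1\sum_v\operatorname{tr}(M_v^{-1}A_v(S))+\eta_2\sum_v\frac{\tilde c_v(S)}{q_v}.$$

The gradient is a sum of two coverage functions and a nonnegative additive function, so the oracle accepts it.

Start from the point mass on $S^\circ$, and let $S'$ be the oracle's answer for $g_p$. Stop if $g_p(S')\le\mathbb E_pg_p(S)+1/T$. Otherwise move $p$ toward the point mass on $S'$ with step $1/(T\Gamma)$, where $\Gamma=1+n(16K^4\eta_1+\eta_2)/\tau^2$, and repeat.

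## IV. Theoretical Analysis

### A. Main Results

**Theorem 1.** *Given an $\alpha$-oracle with $\alpha\in[1/2,1]$, Algorithm 1 satisfies, on every instance,*

$$\mathrm{Reg}_\alpha(T)\lesssim\sqrt{nT(\rho D_1+D_2)}+n(D_1+D_2).$$

*It makes $\mathrm{poly}(K,n,T)$ oracle calls per round.*

**Theorem 2.** *Let $n\ge2$, $d_1\ge3$, $2\le\rho\le d_1$ and $T\ge2\max\{D_1,D_2\}$. For every algorithm there is an instance, with its feature sequence fixed before play, on which*

$$\mathrm{Reg}_1(T)\gtrsim\min\Big\{nT,\sqrt{nT(\rho D_1+D_2)}\Big\}.\tag{3}$$

*If also $T\ge n(D_1+D_2)$, the right side of (3) is the minimax regret up to absolute constants.*

**Theorem 3.** *Let $\alpha\in[3/5,1]$, $n\ge1$ and $K\ge d_1\ge3$. For every algorithm there is an instance with $2K$ candidates, cardinality constraint $K$, $\rho=2$, known target weights, and a feature sequence fixed before play, on which*

$$\mathrm{Reg}_\alpha(T)\gtrsim n\min\Big\{T,\frac{d_1\log K}{\log(2n)}\Big\}.$$

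**Discussions.** Under the conditions of the last sentence of Theorem 2, the minimax regret is the smaller of $nT$ and the following quantity.

| Regime | Order of the regret |
|---|---|
| $d_1,d_2\le(nT)^{1/4}$ and $\rho=d_1$ | $\sqrt{nT}\,\big(d_1\sqrt{\log(KnT)}+\sqrt{d_2\log(nT)}\big)$ |
| $d_1,d_2\le(nT)^{1/4}$, general $\rho$ | $\sqrt{nT\,(\rho d_1\log(KnT)+d_2\log(nT))}$ |
| $d_1\ge K\sqrt{nT}$ | $\sqrt{\rho K}\,(nT)^{3/4}$ |

The first row closes the gap of [1] in opposite directions for the two blocks. The lower bound for targets holds even when every target outcome is revealed. In the worst case, observing only the covered targets therefore costs at most a constant factor. The last row shows a polynomial dependence on $K$, in a regime where the bound of [1] is vacuous.

Theorem 3 with $d_1=3$ and $K=(2n)^T$, $T\ge2$, gives regret $\Omega(nT)$, including for $\alpha=1-1/e$. Hence the $\tilde O$ in [1, Theorem 1] must hide a dependence on $K$ as well as on $T$. The $\log K$ inside the confidence radius of [1] reflects a real obstruction. For $\alpha<1$, we do not claim that the $\sqrt T$ term of Theorem 1 is optimal.

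### B. Regret Analysis

In a given round, write $z=\hat\theta_1-\theta_1$, $\Delta_e=\langle z,\phi_e\rangle$ and $\delta_v=\hat w_v-w_v$. Clipping gives $|\hat\mu_e-\mu_e|\le|\Delta_e|$. Define

$$\chi_v(S)=\sum_{u\in S}\frac{\Delta_{uv}^2}{V_{uv}}=z^\top A_v(S)z,\qquad \chi(S)=\sum_v\chi_v(S),$$

$$\zeta(S)=\sum_{v\text{ settled}}c_v(S)\delta_v^2,\qquad W(S)=\sum_{v\text{ uncertain}}c_v(S).$$

The first lemma describes a batch update of either regression.

**Lemma 1** (One regression step). *Let $G\succ0$, $a_i\ge0$ and $\Lambda=\sum_ia_i\|x_i\|_{G^{-1}}^2\le1$. Let $X_i$ be independent Bernoulli variables with means $\langle\theta,x_i\rangle$. Define $G'=G+\sum_ia_ix_ix_i^\top$ and $G'\hat\theta'=G\hat\theta+\sum_ia_ix_iX_i$. Then $\log\det G'-\log\det G\ge\Lambda/2$, and*

$$\mathbb E\|\hat\theta'-\theta\|_{G'}^2\le\|\hat\theta-\theta\|_G^2-\frac12\sum_ia_i\langle\hat\theta-\theta,x_i\rangle^2+\sum_ia_i^2\langle\theta,x_i\rangle\|x_i\|^2_{G^{-1}}.$$

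*Proof.* See Appendix VII-A. ∎

Summing this inequality bounds the total prediction error, with no factor for the size of a batch.

**Lemma 2** (Cumulative errors). *There are at most $12D_1$ forced rounds, and $\mathbb E\|z\|_G^2\le13D_1$ in every round. Moreover,*

$$\mathbb E\sum_{t\text{ regular}}\chi(S_t)\le52D_1,\qquad \mathbb E\sum_t\zeta(S_t)\le14D_2,\qquad \mathbb E\sum_tW(S_t)\le6nD_2 .$$

*Proof.* See Appendix VII-B. ∎

Next we compare the true, estimated and thinned coverage probabilities.

**Lemma 3** (Coverage sensitivity). *In a regular round, for all $S\in\mathcal S$ and all $v$,*

$$|c_v(S)-\hat c_v(S)|\le C\sqrt{\chi_v(S)},\qquad \frac{\hat c_v(S)^2}{16}\le\tilde c_v(S)\le4c_v(S)+4\chi_v(S).$$

*Proof.* See Appendix VII-C. ∎

The last lemma explains the difference between the blocks. At each target, the edge barrier pays for $\rho$ directions and the weight barrier pays for one.

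**Lemma 4** (Cost of exploration). *The construction of $p$ stops after $\mathrm{poly}(K,n,T)$ steps. Its output satisfies, for all $S\in\mathcal S$,*

$$\alpha g_p(S)\le\mathbb E_p\hat r+n(\rho\eta_1+\eta_2)+1/T .$$

*Proof.* See Appendix VII-D. ∎

*Proof of Theorem 1.* Forced rounds cost at most $12nD_1$ in total. In a regular round, set

$$P=\sum_v\|z\|_{M_v}^2=\frac{\|z\|_G^2}{T}+\mathbb E_p\chi,\qquad Q=\sum_{v\text{ settled}}q_v\delta_v^2 .$$

Lemma 3 and $|\delta_v|\le1$ give $Q\le1/T+4\mathbb E_p\zeta+4\mathbb E_p\chi$. Since $D_1,D_2\ge\log2$, Lemma 2 yields

$$\mathbb E\sum_{t\text{ regular}}P\lesssim D_1,\qquad \mathbb E\sum_{t\text{ regular}}Q\lesssim D_1+D_2.\tag{4}$$

We first bound the reward of an arbitrary action $S$, using

$$r(S)-\hat r(S)=\sum_vw_v(c_v-\hat c_v)-\sum_v\hat c_v\delta_v .$$

Cauchy–Schwarz gives $\chi_v(S)\le\operatorname{tr}(M_v^{-1}A_v(S))\,\|z\|^2_{M_v}$. By Lemma 3 and the AM–GM inequality,

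$$|c_v-\hat c_v|\le\eta_1\operatorname{tr}(M_v^{-1}A_v(S))+C\|z\|_{M_v}^2/\eta_1 .$$

Uncertain targets have $\delta_v\ge0$. For settled targets,

$$\hat c_v|\delta_v|\le4\sqrt{\tilde c_v}\,|\delta_v|\le\eta_2\tilde c_v/q_v+4q_v\delta_v^2/\eta_2 .$$

Hence $r(S)\le g_p(S)+CP/\eta_1+4Q/\eta_2$. Applying this to an optimal action and using Lemma 4,

$$\alpha\max_Sr(S)-\mathbb E_pr\le n(\rho\eta_1+\eta_2)+\frac1T+\frac{CP}{\eta_1}+\frac{4Q}{\eta_2}+\mathbb E_p[\hat r-r].\tag{5}$$

For the last term, Lemma 3 and Cauchy–Schwarz give

$$\hat r(S)-r(S)=\sum_v\hat w_v(\hat c_v-c_v)+\sum_vc_v\delta_v\le C\sqrt{n\chi(S)}+\sqrt{n\zeta(S)}+W(S).$$

By Lemma 2, its expected sum over regular rounds is at most $C\sqrt{nT(D_1+D_2)}+6nD_2$. By (4) and the choice of $\eta_1,\eta_2$, the other terms of (5) sum to at most $C\sqrt{nT(\rho D_1+D_2)}$. ∎

### C. Lower Bound Analysis

The hard parameter is a collection of numbers with random digits. Each stage reveals the preceding digits through its features and makes the optimal action depend on the next digit. Later digits require larger features. Dividing all edge features by $K$ leaves the attainable reward of order $n$, and makes room for more digits.

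Fix integers $k,m,J\ge1$ and reals $0<\varepsilon\le1$ and $0<\kappa\le1/4$. The *stages* $(i,j)\in[m]\times[J]$ are ordered lexicographically. Draw independent uniform sign vectors $\sigma_{ij}\in\{\pm1\}^k$, and define

$$\xi_{ij}=\sum_{l=j}^J\kappa^{l-j}\sigma_{il},\qquad f_{ij}(x)=\frac1k\|x+\varepsilon\xi_{ij}\|^2\quad\text{for }x\in\{\pm1\}^k .$$

Note that $\|\xi_{ij}-\sigma_{ij}\|_\infty\le4\kappa/3\le1/3$.

**Lemma 5** (Nested features). *Let $R\ge\max\{1,\varepsilon\sqrt m\,\kappa^{2-2J}\}$. There are vectors $\vartheta$ and $\varphi_{ij}(x)$ in $\mathbb R^{1+m(k+1)}$ with the following properties.*

*(a) We have $\langle\vartheta,\varphi_{ij}(x)\rangle=f_{ij}(x)$, $\|\vartheta\|^2\le1/2$ and $\|\varphi_{ij}(x)\|\le64R$. The inner product remains nonnegative when $\vartheta$ is built from any other signs.*

*(b) The map $\varphi_{ij}$ depends only on the signs of earlier stages, and its values span at most $k+1$ dimensions.*

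*(c) Flipping one coordinate of $\sigma_{ij}$ leaves $f_{i'l}$ unchanged for $i'\ne i$. For $l\le j$, it changes $f_{il}(x)$ by at most $10\varepsilon\kappa^{j-l}/k$.*

*Proof.* See Appendix VII-E. ∎

By (a), every feature used below gives a valid probability under every parameter in the family. We pad vectors with zeros when the dimension is larger than needed.

*The edge instance.* Take $R=K$. There are $K$ candidates of each type $x\in\{\pm1\}^k$, all joined to every target, and any set of at most $K$ candidates is feasible. Put $\theta_1=\vartheta$. Give every target weight $1/2$, through $\theta_2=e_1/2$ and $\psi_v=e_1$.

Each stage lasts $N$ rounds. In stage $(i,j)$, every edge of a type-$x$ candidate has feature $\varphi_{ij}(x)/(64K)$. All features vanish after the last stage. We may assume that the agent selects exactly $K$ candidates, since adding candidates loses neither reward nor feedback.

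We use one testing inequality. Fix a round of stage $(i,j)$, and fix all signs except one coordinate of $\sigma_{ij}$. Let $\mathbb P_\pm$ be the two laws of the interaction up to the choice of that round's action. Let $Z$ be the fraction of selected candidates whose type is $+1$ in that coordinate. The expected fraction with the wrong sign is

$$\tfrac12\big(\mathbb E_+[1-Z]+\mathbb E_-Z\big)\ge\tfrac12\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big).\tag{6}$$

By Lemma 5(b), the features seen so far are the same under both laws.

*Proof of Theorem 2.* **Step 1: parameters.** Put $B=K\sqrt{nT}$, $\bar d=\min\{d_1,B\}$ and $\kappa=1/4$. Choose

$$k=\min\{\rho-1,\,d_1-2,\,\lfloor B\rfloor\},\qquad m=\min\Big\{\Big\lfloor\frac{d_1-1}{k+1}\Big\rfloor,\Big\lfloor\frac Bk\Big\rfloor\Big\},$$

$$J=1+\lfloor\log_{32}(B/\bar d)\rfloor,\qquad N=\Big\lfloor\frac T{mJ}\Big\rfloor,\qquad \varepsilon=\frac14\min\Big\{1,\frac k{\sqrt{nN}}\Big\}.$$

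Then $k\asymp\min\{\rho,B\}$ and $\bar d/6\le km\le\bar d$. From (1), we have $D_1\lesssim kmJ\le2D_1\le T$. Thus $N\ge1$ and $mJN\ge T/2$. Since $\sqrt J\le2^{J-1}$,

$$\varepsilon\sqrt m\,16^{J-1}\le\frac{km\sqrt{2J}\,16^{J-1}}{4\sqrt{nT}}\le\frac{\bar d\,32^{J-1}}{\sqrt{nT}}\le K .$$

By Lemma 5, the edge instance therefore meets all norm, dimension and rank requirements.

**Step 2: information.** Since $\varepsilon\le1/4$, all values of $f$ lie in $[4/9,16/9]$. The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. A change of size $\beta$ in $f$ thus contributes at most $3\beta^2/(64K)$ per observed edge.

There are $nK$ observed edges per round. Target outcomes have the same conditional law under both alternatives. The chain rule and Lemma 5(c) give

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le nKN\cdot\frac3{64K}\cdot\frac{100\varepsilon^2}{k^2}\sum_{l\ge0}16^{-l}=\frac{5nN\varepsilon^2}{k^2}\le\frac12 .\tag{7}$$

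Pinsker's inequality gives $\mathrm{TV}\le1/2$. By (6), in every coordinate, the expected fraction of selected candidates with the wrong sign is at least $1/4$.

**Step 3: regret.** Each coordinate in which $x$ differs from $\sigma_{ij}$ lowers $f_{ij}(x)$ by at least $8\varepsilon/(3k)$. All edge means are at most $1/(36K)$. In this range, the derivative of $c_v$ with respect to each selected mean is at least $1/2$.

Comparing with the $K$ candidates of type $\sigma_{ij}$, the expected regret in each round of a stage is at least

$$\frac n2\cdot\frac12\cdot\frac1{64K}\cdot\frac{8\varepsilon}{3k}\cdot\frac{Kk}4\gtrsim n\varepsilon .$$

Averaged over the signs, the total regret is therefore

$$\gtrsim nT\varepsilon\gtrsim\min\{nT,\sqrt{nTk\cdot kmJ}\}\asymp\min\{nT,\sqrt{nTkD_1}\}.$$

If $\rho\le B$, then $k\asymp\rho$. Otherwise $d_1>B$, and $kD_1\asymp B^2\ge nT$. In both cases, some choice of signs gives regret $\gtrsim\min\{nT,\sqrt{nT\rho D_1}\}$.

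**Step 4: the target block.** If $d_2\le2$, then $D_2\le D_1$ and (3) follows. Otherwise, repeat Step 1 with $(d_1,\rho,K)$ replaced by $(d_2,2,1)$. This gives $k=1$ and permits $R=1$.

Let $K'=\min\{K,\lfloor n/2\rfloor\}$. Take $K'$ candidates of each type $x\in\{\pm1\}$, and allow all sets of size at most $K'$. Give each candidate $\lfloor n/(2K')\rfloor\ge n/(4K')$ private targets, and make it cover each of them with probability $1/2$, through $\theta_1=e_1/2$. Put $\theta_2=\vartheta$. In stage $(i,j)$, the targets of a type-$x$ candidate have feature $\varphi_{ij}(x)/64$. Leftover targets have feature zero.

Even if every target outcome is revealed, each round supplies at most $n$ informative outcomes, with means $f/64$. So the bound (7) holds again. Each selected candidate of the wrong type costs at least

$$\frac12\cdot\frac n{4K'}\cdot\frac{8\varepsilon}{3\cdot64}.$$

By (6), the expected regret per round is $\gtrsim n\varepsilon$, and the total is $\gtrsim\min\{nT,\sqrt{nTD_2}\}$. The harder of the two instances proves (3).

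Finally, $T\ge n(D_1+D_2)$ implies $n(D_1+D_2)\le\sqrt{nT(\rho D_1+D_2)}$. Theorem 1 with an exact oracle, together with the trivial bound $nT$, then matches (3). ∎

*Proof of Theorem 3.* Use the edge instance with

$$k=N=\varepsilon=1,\qquad \kappa=\frac1{100n},\qquad m=\Big\lfloor\frac{d_1-1}2\Big\rfloor,\qquad J=1+\Big\lfloor\frac{\log K}{4\log(100n)}\Big\rfloor .$$

Both $\sqrt m$ and $\kappa^{2-2J}$ are at most $\sqrt K$, so Lemma 5 applies with $R=K$.

Every stage has one round, so only earlier stages carry information about its sign. Couple their outcomes edge by edge. Lemma 5(c) gives

$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le nK\sum_{l\ge1}\frac{10\kappa^l}{64K}\le0.004 .$$

By (6), the expected fraction of selected candidates with the correct type is at most $0.502$.

Since $|\xi_{ij}-\sigma_{ij}|\le1/75$, the correct type has $f\in[3.94,4.06]$ and the wrong type has $f\le0.001$. By the union bound, the agent's expected reward is at most

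$$\frac n{128}(0.502\cdot4.06+0.001)\le\frac{2.04\,n}{128}.$$

The optimal reward is at least $\frac n2(1-e^{-3.94/64})\ge3.8\,n/128$. Each of the first $\min\{T,mJ\}$ rounds therefore contributes at least $0.24\,n/128$ to the $\alpha$-regret, averaged over the signs. Later rounds contribute zero. Since $mJ\gtrsim d_1\log K/\log(2n)$, the claim follows. ∎

## V. Applications for C-PMC

We give the theoretical consequences for the two applications in [1].

### A. Context-Aware Mobile Crowdsensing

Here the target weights are known. Suppose that a participant has a descriptor $a(u)\in\mathbb R^{d_a}$ and a location has a descriptor $b(v)\in\mathbb R^{d_b}$.

For interaction features $a(u)\otimes b(v)$, we have $d_1=d_ad_b$ but $\rho\le d_a$. The leading term in Theorem 1 is $\tilde O(d_a\sqrt{d_bnT})$, which improves on [1] by a factor $\sqrt{d_b}$. For concatenated features $(a(u),b(v))$, we have $\rho\le d_a+1$. In both cases the location dimension enters the leading term only through its square root.

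### B. User-Targeted Content Delivery

In the formulation of [1], $d_1=4$ and $d_2$ is the dimension of the user embedding. At long horizons, the minimax regret for these dimensions is of order

$$\sqrt{nT\,(\log K+d_2\log(nT))}.$$

No sharper analysis of VAC²UCB can give this dependence on $d_2$.

**Proposition 1.** *Fix $K=1$, an even $n$, any $d_1$, and $d_2$ above an absolute constant. Run VAC²UCB with an exact oracle, a fixed regularizer, and failure probability in $[1/T,1/2]$. For all sufficiently large $T$, there is an instance with two candidates on which $\mathrm{Reg}_1(T)\gtrsim d_2\sqrt{nT\log T}$.*

*Proof.* See Appendix VII-F. ∎

## VI. Conclusion

Under the conditions of Theorem 2, we determined the minimax exact regret of C-PMC up to absolute constants. The edge block is governed by its dimension, its local rank and the action size. The target block has the same worst-case cost as under full observation.

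Three questions remain. First, the edge lower bound uses a number of candidates exponential in $\rho$, so smaller graphs may permit better rates. Second, for $K>n/2$, our target instance uses the smaller budget $\lfloor n/2\rfloor$, and we have not determined the cost of targets when all $K$-subsets must be feasible. Third, our bounds need not match when $T<n(D_1+D_2)$.

## VII. Appendix

### A. Proof of Lemma 1

Let $z=\hat\theta-\theta$, $z'=\hat\theta'-\theta$ and $E=G^{-1/2}(G'-G)G^{-1/2}$. The matrix $E$ is positive semidefinite with trace $\Lambda\le1$. Hence $\log\det(I+E)\ge\Lambda/2$ and $(I+E)^{-1}\preceq I-E/2$.

We have $G'z'=Gz+\sum_ia_ix_i(X_i-\mathbb EX_i)$. By independence,

$$\mathbb E\|z'\|_{G'}^2=z^\top GG'^{-1}Gz+\sum_ia_i^2\operatorname{Var}(X_i)\|x_i\|_{G'^{-1}}^2 .$$

The first term is at most $\|z\|_G^2-\frac12z^\top(G'-G)z$. For the second, use $\operatorname{Var}(X_i)\le\mathbb EX_i$ and $G'\succeq G$. ∎

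### B. Proof of Lemma 2

For $B\ge1$, put $x=B/d$ and $D=d\log(1+x)$. Then $D\ge\min\{d,B\}\log2$, so

$$d\log\Big(1+\frac{B^2}{Dd}\Big)\le d\log(1+2\max\{x,x^2\})\le3D.\tag{8}$$

Over all rounds, the trace of $G$ grows by at most $K^2nT$, and that of $H$ by at most $nT$. By (8) and AM–GM for the eigenvalues, their log-determinants grow by at most $3D_1$ and $3D_2$, respectively.

*Edges.* Condition on the past, the features and $S_t$. Apply Lemma 1 with $a_e=\lambda/V_e$, so that $\Lambda=\lambda\ell(S_t)=\min\{1,\ell(S_t)\}$. It gives $\sum_t\lambda\ell(S_t)\le6D_1$ on every sample path. A forced round contributes more than $1/2$, so there are at most $12D_1$ of them.

Since $\mu_e\le V_e+|\Delta_e|$, $s_e\le V_e$ and $\lambda\le1$,

$$a_e^2\mu_es_e^2\le\lambda\,\frac{s_e^2+|\Delta_e|s_e}{V_e}\le\lambda\,\frac{2s_e^2+\Delta_e^2/4}{V_e}.$$

The conditional expected increase of $\|z\|_G^2$ is thus at most $2\lambda\ell(S_t)-\lambda\chi(S_t)/4$. Its initial value is at most $D_1$. Summing gives

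$$\mathbb E\|z\|_G^2\le13D_1\ \text{ in every round},\qquad \mathbb E\sum_t\lambda\chi(S_t)\le52D_1 .$$

In a regular round, every action satisfies $\ell(S)\le1/(2\alpha)\le1$. Hence $\lambda=1$ in such rounds.

*Targets.* Condition also on the edge outcomes. This fixes the covered set and leaves the law of the target outcomes unchanged. Apply Lemma 1 with $a_v=\lambda_v$.

Each covered target contributes at most $1/n$ to $\Lambda$, and each covered uncertain target contributes exactly $1/n$. So $\Lambda\le1$, and $\sum_t\Lambda\le6D_2$. It follows that uncertain targets are covered at most $6nD_2$ times, which proves the bound on $W$.

The last sum in Lemma 1 is at most $\Lambda$. Settled targets have $\lambda_v=1$ and $|\delta_v|\le|\langle\hat\theta_2-\theta_2,\psi_v\rangle|$. Summing gives $\mathbb E\sum_t\zeta(S_t)\le2(D_2+6D_2)$. ∎

### C. Proof of Lemma 3

Fix $S$ and $v$. All sums run over $e=(u,v)$ with $u\in S$. Put $a=\sum\hat\mu_e$ and $y=\sum|\Delta_e|$.

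By considering whether $s_e\le V_e/2$, we obtain

$$V_e\le2(\hat\mu_e+1/K)+4s_e^2/V_e .$$

Since $\ell(S)\le1$ in a regular round, $\sum V_e\le2a+6$. Cauchy–Schwarz then gives $y^2\le(2a+6)\chi_v$.

The first claim is immediate if $\chi_v\ge1$. Otherwise, telescope the two products. Omitting any one edge leaves $\sum\min\{\mu_e,\hat\mu_e\}\ge a-y-1$. Therefore

$$|c_v-\hat c_v|\le ye^{1-a+y}\le\sqrt{\chi_v}\cdot\sqrt{2a+6}\;e^{1-a+\sqrt{2a+6}} .$$

The factor multiplying $\sqrt{\chi_v}$ is bounded over $a\ge0$.

For the other claims, we use the following bounds, valid for $x_e\in[0,1]$:

$$\tfrac12\min\Big\{1,\sum x_e\Big\}\le1-\prod(1-x_e)\le\min\Big\{1,\sum x_e\Big\}.\tag{9}$$

Cauchy–Schwarz gives

$$\sum\frac{\hat\mu_e^2}{V_e}\ge\frac{a^2}{2a+6}\ge\frac{\min\{1,a\}^2}{8}.$$

By (9), $\tilde c_v\ge\hat c_v^2/16$.

Finally, either $\hat\mu_e\le2\mu_e$ or $\hat\mu_e\le2|\Delta_e|$. Since $\hat\mu_e\le V_e$, both cases give $\hat\mu_e^2/V_e\le2\mu_e+4\Delta_e^2/V_e$. Summing and applying (9) yields $\tilde c_v\le4c_v+4\chi_v$. ∎

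### D. Proof of Lemma 4

The matrix $\mathbb E_pA_v$ has rank at most $\rho$ and is dominated by $M_v$. Thus $\operatorname{tr}(M_v^{-1}\mathbb E_pA_v)\le\rho$. Also $\mathbb E_p\tilde c_v/q_v\le1$. Therefore

$$\mathbb E_pg_p\le\mathbb E_p\hat r+n(\rho\eta_1+\eta_2).$$

The stopping rule and the oracle guarantee give the stated inequality.

For termination, note that $M_v\succeq\tau I/2$, $\operatorname{tr}A_v(S)\le K^2$ and $q_v\ge\tau$. Along any segment between distributions, the second derivatives of $\log\det M_v$ and $\log q_v$ are therefore at most $16K^4/\tau^2$ and $1/\tau^2$ in absolute value. That of $F$ is at most $\Gamma$.

When the procedure does not stop, the derivative of $F$ toward $S'$ exceeds $1/T$. The step then increases $F$ by at least $1/(2T^2\Gamma)$. The range of $F$ has length at most

$$n+n(2K^2\eta_1+\eta_2)/\tau\le n+\Gamma .$$

So there are at most $2T^2\Gamma(n+\Gamma)$ steps. This is polynomial in $K,n,T$, because (1) gives $\eta_1,\eta_2\le\sqrt{2K}$. We have not optimized the polynomial. ∎

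### E. Proof of Lemma 5

Let $\omega_i=\xi_{i1}$, whose entries are at most $4/3$ in absolute value. Define

$$\vartheta=\frac14\Big(1,\ \Big(\frac{\omega_i}{\sqrt{km}},\ \frac{\|\omega_i\|^2}{k\sqrt m}\Big)_{i\in[m]}\Big).$$

Then $\|\vartheta\|^2\le(1+16/9+256/81)/16<1/2$.

For stage $(i,j)$, put $\gamma=\varepsilon\kappa^{1-j}$ and $y=x-\gamma\sum_{l<j}\kappa^{l-1}\sigma_{il}$. Then $x+\varepsilon\xi_{ij}=y+\gamma\omega_i$. Let $\varphi_{ij}(x)$ equal

$$4\Big(\frac{\|y\|^2}k,\ 2\gamma\sqrt{\frac mk}\,y,\ \gamma^2\sqrt m\Big)$$

on the first coordinate and block $i$, and zero elsewhere.

Its inner product with a vector $\vartheta$ built from any $\omega_i'$ is $\|y+\gamma\omega'_i\|^2/k\ge0$. For the true signs, this equals $f_{ij}(x)$. Both $\gamma\sqrt m$ and $\gamma^2\sqrt m$ are at most $R$, and $\|y\|/\sqrt k\le1+2\gamma$. Hence

$$\|\varphi_{ij}(x)\|\le4\big[(1+2\gamma)^2+2\gamma\sqrt m(1+2\gamma)+\gamma^2\sqrt m\big]\le4(9R+6R+R).$$

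This proves (a).

The vector $y$ involves only earlier signs. Since $\|x\|^2=k$, the map $\varphi_{ij}$ is affine on the cube, which proves (b).

For (c), the flip changes one coordinate of $x+\varepsilon\xi_{il}$ by $2\varepsilon\kappa^{j-l}$. That coordinate has absolute value at most $7/3$ before and after the flip. Its square therefore changes by at most $10\varepsilon\kappa^{j-l}$. The other blocks do not involve the flipped sign. ∎

### F. Proof of Proposition 1

In this proof, $G$, $\beta$ and $\delta$ denote the Gram matrix, confidence radius and failure probability of VAC²UCB. Its index for a feature $x$ is $[\langle\hat\theta,x\rangle+2\beta\|x\|_{G^{-1}}]_0^1$, and its radius satisfies $4\sqrt{d\log T}\le\beta=O(\sqrt{d\log T})$ as $T\to\infty$.

We use [1, Lemma 1 and the proof of Lemma 2]: with probability at least $1-\delta$, in all rounds and for all arms,

$$|\langle\hat\theta-\theta,x\rangle|\le\beta\|x\|_{G^{-1}}.$$

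On this event, each optimistic variance lies between the true variance and $1/4$.

Let $m=d_2-1$ and $\Delta=m\sqrt{\log T/(nT)}$. Candidates $A$ and $B$ each have $n/2$ private targets. All edges have feature $e_1$, and $\theta_1=e_1/2$. Index the target coordinates by $0,\dots,m$, and put $\theta_2=(1/2,-\Delta,\dots,-\Delta)$.

The targets of $A$ have feature $e_0/2$. The targets of $B$ have feature $(e_0+e_j)/2$, where $j$ cycles through $[m]$ over the rounds. For large $T$, the instance is valid and all target variances exceed $1/8$. Each play of $B$ costs $n\Delta/8$.

On the stated event, $G_{jj}\le2nT/m$ for these coordinates $j$ and large $T$. By Cauchy–Schwarz, the feature of a target of $B$ has $G^{-1}$-norm at least $s=\sqrt{m/(8nT)}$. We have $\beta s\ge\Delta$ and $\beta s\to0$. So its index is at least $1/4+\beta s/2$.

After $N_A$ observations of targets of $A$, their index is at most $1/4+3\beta/(2\sqrt{N_A})$. All edges have the same positive index. Hence $A$ can be played only while $N_A\le9/s^2=72nT/m$.

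A play of $A$ adds $n/4$ observations in expectation and at most $n/2$. The expected number of plays of $A$ made while $N_A\le72nT/m$ is thus at most $288T/m+2$. For large $m$ and $T$, the expected number of plays of $B$ is at least

$$(1-\delta)T-288T/m-2\ge T/4 .$$

The regret is therefore at least $nT\Delta/32=m\sqrt{nT\log T}/32$. ∎
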